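# A Short Proof for Online Node-weighted Steiner Tree, with and without Penalties

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hajiaghayi, Liaghat, and Panigrahi gave a randomized algorithm for online node-weighted Steiner tree on $n$ vertices that is $O(\log^2 n)$-competitive against the fractional optimum. We give a short, self-contained proof of this theorem. For each terminal, our algorithm performs one shortest-path computation and increases a counter on every vertex of one ball. It solves no linear program and does not guess the optimum, and its analysis needs neither distance scales nor disjoint balls. One more coin per terminal gives the same ratio for the prize-collecting tree problem. Both guarantees hold in expectation against an oblivious adversary. The same counters also give a direct proof of those authors' reduction from prize-collecting network design to network design without penalties.

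## 1 Introduction

In the online Steiner tree (ST) problem, terminals of a known graph arrive one at a time, and each must be joined to a root by purchases that cannot be undone. In the prize-collecting (PC) version, a terminal may be turned away for a penalty. Throughout, $n$ is the number of vertices and $k$ the number of requests.

The edge-weighted (EW) model is well understood. Imase and Waxman [10] proved that the greedy algorithm has the optimal ratio $O(\log n)$. Berman and Coulston [4] obtained this ratio for Steiner forest, and Qian and Williamson [14] obtained it with penalties.

The node-weighted (NW) model contains online set cover [1], and the greedy algorithm fails in it. Naor *et al.* [13] gave an $O(\log^3 n)$-competitive algorithm for NW-ST through non-metric facility location, and Hajiaghayi *et al.* [8] matched this bound for forests. The latter authors then proved an $O(\log^2 n)$ bound for NW-ST against the fractional optimum [9], using a rescaled facility location program and a technique called dual averaging. Combined with a general reduction, this gave $O(\log^3 n)$ for NW-PCST. Borst *et al.* [5] later reached $O(\log k\log n)$ even for prize-collecting forests, again through facility location. Borst and Venzin [6] replaced facility location by prize-collecting set cover.

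The simplest earlier approach we know, and the closest to ours, is due to Koutsoutis *et al.* [11]. They sample vertices from a solution of the standard relaxation and then run the greedy algorithm, and they derive from this an $O(\log k\log n)$ ratio for adversarial arrivals. To be used online, such a rounding needs an online solver for the relaxation. Its analysis sorts terminals into levels by connection cost, sets aside certain shortcut vertices, and charges flow paths to regions that are disjoint within each level.

**Our Techniques and Contributions.** We give a new proof of the following theorem. As in [9], the algorithm is randomized and the input is fixed in advance.

**Theorem 1 (Theorem 2 of [9]).** *Online NW-ST has a randomized polynomial-time algorithm whose expected cost is $O(\log^2 n)$ times the optimal fractional cost.*

Every vertex carries a *mass*. A new terminal grows a ball until it reaches mass one, and the masses inside are increased multiplicatively. Each increase may cause the vertex to be bought, in which case we *attach it to the tree at once*. A ball of mass one is therefore very likely to touch the tree, and the algorithm pays $O(\log n)$ times the sum of the radii.

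We also update *every* vertex inside the ball, simply doubling those that are light compared with the radius. Since a mass can double only $O(\log n)$ times, the balls load each vertex by only $O(\log n)$ times its weight, whatever their radii and however they overlap. This one fact does the work of both the online solver and the level-by-level packing argument. It also accommodates penalties.

**Theorem 2.** *Online NW-PCST has a randomized polynomial-time algorithm whose expected cost is $O(\log^2 n)$ times the optimal fractional cost.*

These ratios are not new, and the contribution is the proof. Its ingredients have the following sources.

- The multiplicative update, and independent rounding with a fallback, come from Alon *et al.* [1,2] and Buchbinder and Naor [7].
- Overlapping disks, scaled down to form a feasible dual solution, are the dual averaging of [9].
- Interleaving greedy paths, sampling, and multiplicative updates appears in the random-order algorithm of [11].
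- The coin we use for penalties is in the spirit of Awerbuch *et al.* [3] and Meyerson [12].

Section 2 defines the update and uses it to reprove the reduction of [9]. The forest, group, and minor-free bounds of [9] follow by applying that reduction to earlier algorithms, which we do not revisit. Nor do we treat the EW algorithm or the lower bound of [9]. Section 3 proves Theorems 1 and 2. From Section 2 it needs only the definitions and Lemma 1.

## 2 Online Prize-Collecting Network Design

Let $G=(V,E)$ be an undirected graph with $n\ge2$ vertices and weights $w_v\ge0$. For $S\subseteq V$, write $\delta(S)$ for the set of vertices outside $S$ that have a neighbor in $S$. For a vector $x$, write $x(S)=\sum_{v\in S}x_v$.

**Problem.** Demands $(f_i,\pi_i)$ arrive online, where $f_i:2^V\to\{0,1\}$ and $\pi_i\ge0$. The algorithm must either pay $\pi_i$ or extend its set of bought vertices to meet $\delta(S)$ whenever $f_i(S)=1$. The fractional optimum $\mathrm{OPT}^*$ is the value of

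$$
\begin{aligned}
\text{minimize}\quad&\sum_v w_vx_v+\sum_i\pi_iz_i\\
\text{subject to}\quad&z_i+x(\delta(S))\ge1\qquad\text{whenever } f_i(S)=1,\\
&x,z\ge0 .
\end{aligned}\tag{P}
$$

In the problem without penalties, every demand must be met and $z=0$. An algorithm is *strongly $\alpha$-competitive* if its expected cost on every fixed input is at most $\alpha\,\mathrm{OPT}^*$.

**Masses.** Our algorithms keep a mass $m_v\ge0$ on each vertex. To *boost $v$ at rate $a\in[0,1]$* is to increase $m_v$ by $a(m_v+1/n)$. Masses change in no other way. Put $L=\log_2(2n+2)$.

**Lemma 1.** *If $v$ is boosted only when $m_v<1$, then the rates of all its boosts sum to at most $L$.*

*Proof.* The quantity $nm_v+1$ starts at $1$ or more. A boost at rate $a$ multiplies it by $1+a\ge2^a$. It is below $n+1$ before any boost, and so below $2n+2$ after it. ∎

**Theorem 3 (Theorem 3 of [9]).** *Fix a family of graphs and a family of demand functions $f$. Suppose that, given $x\in[0,1]^V$, one can find in polynomial time a set $S$ with $x(\delta(S))<f(S)$ whenever one exists. If the problem without penalties has a strongly $\alpha$-competitive algorithm $\mathcal A$, then the prize-collecting problem has a strongly $(2\alpha+1)L$-competitive algorithm. The reduction is deterministic and takes polynomial time apart from the calls to $\mathcal A$.*

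**Algorithm.** Start with $m_v=1$ if $w_v=0$, and $m_v=0$ otherwise. When demand $i$ arrives, set $y_i=0$. While $y_i<\pi_i$ and some $S$ has $f_i(S)=1$ and $m(\delta(S))<1$, do the following.

1. Let $\varepsilon$ be the minimum of $\pi_i-y_i$ and the weights of the vertices in $\delta(S)$.
2. Boost each $v\in\delta(S)$ at rate $\varepsilon/w_v$, and add $\varepsilon$ to $y_i$.

If the loop ends with $y_i=\pi_i$, pay the penalty. Otherwise pass $f_i$ to $\mathcal A$.

*Proof of Theorem 3.* Let $Y=\sum_iy_i$. The penalties paid total at most $Y$. An iteration raises $\sum_vw_vm_v$ by $\varepsilon\sum_{v\in\delta(S)}(m_v+1/n)\le2\varepsilon$. Hence the vector $\min(m,1)$ has cost at most $2Y$ and is feasible for the demands passed on, and $\mathcal A$ pays at most $2\alpha Y$ in expectation.

Let $(x,z)$ be optimal for (P). Each iteration for demand $i$ satisfies
$$\varepsilon\le\varepsilon z_i+\sum_{v\in\delta(S)}\frac{\varepsilon}{w_v}\,w_vx_v .$$
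Summing over all iterations and applying Lemma 1 gives $Y\le\sum_i\pi_iz_i+L\sum_vw_vx_v\le L\,\mathrm{OPT}^*$.

The sets $S$ are found by separating $\min(m,1)$. Each iteration either ends its loop or boosts some vertex at rate $1$, so there are at most $k+nL$ iterations in all. ∎

## 3 A Direct Algorithm for Online NW ST

**The Problem.** The graph is connected and has a root $r$. Terminals $t_1,\dots,t_k$ arrive online, possibly with repetitions. We maintain a growing connected subgraph $H$ that contains $r$ and the terminals seen so far. The relaxation is (P), with $f_i(S)=1$ exactly when $t_i\in S$ and $r\notin S$.

As in [9], the root and the terminals have weight zero. This is arranged by hanging a weightless leaf on every vertex and using the leaves in these roles, which doubles $n$. Let $d(u,v)$ be the least total weight of the interior vertices of a $u$–$v$ path, with $d(u,u)=0$.

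**Algorithm.** Start with $H=\{r\}$, $m_r=1$, and $m_v=0$ for $v\ne r$. When $t_i$ arrives, do the following.

1. Let $\rho_i\ge0$ be the smallest radius for which $C_i=\{v:d(t_i,v)\le\rho_i\}$ has mass at least $1$. Let $B_i=\{v:d(t_i,v)<\rho_i\}$.
2. Add to $H$ a shortest path from $t_i$ to the nearest vertex of $H$.
3. Boost each $v\in B_i$ at rate $a_{iv}=\min(1,\rho_i/w_v)$, read as $1$ if $w_v=0$. Let $\mu_{iv}$ be the resulting increase of $m_v$. Independently with probability $\min(1,\mu_{iv}\ln n)$, add to $H$ a shortest $t_i$–$v$ path, including $v$.

One run of Dijkstra's algorithm from $t_i$ supplies all these distances and paths, and $H$ stays connected. Since $m_r=1$, the radius exists and $\rho_i\le d(t_i,r)$. By its minimality, $m(B_i)<1$ before step 3, so Lemma 1 applies. The masses and radii do not depend on the coins of step 3.

**Analysis.** We compare both the algorithm and the optimum with $Y=\sum_i\rho_i$.

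**Lemma 2.** *The expected weight of $H$ is at most $(4\ln n+5)Y$.*

*Proof.* Call a pair $(i,v)$ with $v\in B_i$ an *offer*. It has mass $\mu_{iv}$ and price $c_{iv}=d(t_i,v)+w_v$. We have $a_{iv}c_{iv}\le a_{iv}\rho_i+a_{iv}w_v\le2\rho_i$. Taking the masses just before step 3,
$$\sum_{v\in B_i}\mu_{iv}c_{iv}\le2\rho_i\sum_{v\in B_i}(m_v+1/n)\le4\rho_i .$$
Summing over $i$ gives
$$\sum_{\text{offers }(i,v)}\mu_{iv}c_{iv}\le4Y.\tag{1}$$
So step 3 costs at most $4Y\ln n$ in expectation over the whole run.

Now consider step 2 for $t_i$. It costs at most $\rho_i$ if $C_i$ meets $H$, and in particular if $r\in C_i$. If $r\notin C_i$, the earlier offers $(j,v)$ with $v\in C_i$ have total mass at least $1$. This has two consequences.

- The probability that none of them was bought is at most $\prod e^{-\mu_{jv}\ln n}\le1/n$. If one was bought, then $C_i$ meets $H$.
- By (1), one of them has price $c_{jv}\le4Y$. Since $t_j\in H$, the walk from $t_i$ through $v$ to $t_j$ shows that step 2 never costs more than $\rho_i+4Y$.

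The expected cost of step 2 is therefore at most $\rho_i+4Y/n$. It is zero for a repeated terminal, and there are at most $n$ distinct terminals. So step 2 costs at most $5Y$ in expectation over the whole run. ∎

**Lemma 3.** *For every $i$, every feasible solution $(x,z)$ of (P) satisfies*
$$(1-z_i)\rho_i\le\sum_{v\in B_i}a_{iv}w_vx_v .$$

*Proof.* For $0\le s<\rho_i$, let $S_s=\{v:d(t_i,v)+w_v\le s\}$. This set contains $t_i$. It excludes $r$, because $s<d(t_i,r)$. Hence $1-z_i\le x(\delta(S_s))$.

A vertex $v\in\delta(S_s)$ lies outside $S_s$ and has a neighbor in it, so
$$d(t_i,v)\le s<d(t_i,v)+w_v .$$
Thus $v\in B_i$, and $v$ belongs to $\delta(S_s)$ for a set of values $s$ of measure at most $\min(w_v,\rho_i)=a_{iv}w_v$. Integrating over $s\in[0,\rho_i)$ proves the claim. ∎

*Proof of Theorem 1.* Let $x$ be an optimal fractional solution, with $z=0$. By Lemmas 3 and 1,
$$Y\le\sum_vw_vx_v\sum_{i:\,v\in B_i}a_{iv}\le L\,\mathrm{OPT}^* .$$
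By Lemma 2, the algorithm is strongly $(4\ln n+5)L$-competitive. ∎

**Penalties.** Suppose now that $t_i$ comes with a penalty $\pi_i$. After step 1, *accept* $t_i$ with probability $\gamma_i=\min(1,\pi_i/\rho_i)$, read as $1$ if $\rho_i=0$. If it is accepted, perform steps 2 and 3. Otherwise pay $\pi_i$ and change nothing.

*Proof of Theorem 2.* Let $A$ be the set of accepted indices, and now put $Y=\sum_{i\in A}\rho_i$. The quantities $\rho_i$, $B_i$, $a_{iv}$ and $\gamma_i$ are determined by the acceptance decisions before time $i$. In particular, $\mathbb E Y=\mathbb E\sum_i\gamma_i\rho_i$.

Conditioned on $A$, the subgraph $H$ is built by the preceding algorithm run on the accepted terminals. Lemma 2 therefore bounds its expected weight by $(4\ln n+5)\,\mathbb EY$. A penalty can be paid only if $\gamma_i<1$, and then $\pi_i=\gamma_i\rho_i$. So the expected total penalty is at most $\mathbb EY$.

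Let $(x,z)$ be optimal for (P). Lemma 3 holds for rejected terminals too, since its proof uses only $\rho_i\le d(t_i,r)$. Multiplying it by $\gamma_i$ and using $\gamma_i\rho_i\le\pi_i$ gives
$$\gamma_i\rho_i\le\pi_iz_i+\gamma_i\sum_{v\in B_i}a_{iv}w_vx_v .$$
Sum over $i$ and take expectations. As $\gamma_i$ is the conditional probability that $i\in A$, Lemma 1 gives
$$\mathbb EY\le\sum_i\pi_iz_i+\mathbb E\sum_{i\in A}\sum_{v\in B_i}a_{iv}w_vx_v\le\sum_i\pi_iz_i+L\sum_vw_vx_v\le L\,\mathrm{OPT}^* .$$
The algorithm is therefore strongly $(4\ln n+6)L$-competitive. ∎

**Few Terminals.** A change to the coins of step 3 gives both theorems with ratio $O(\log(k+1)\log n)$, without knowledge of $k$. Give each offer an independent exponential threshold $\theta_{iv}$ of mean $1$. Just before connecting the $j$-th accepted terminal, buy every existing offer with $\theta_{iv}\le\mu_{iv}\ln j$. An offer is then bought with probability at most $\mu_{iv}\ln k$, and the failure probability $1/n$ in the proof of Lemma 2 becomes $1/j$. The bound of that lemma becomes
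$$Y+4Y\ln k+4Y\sum_{j\le k}\frac1j\le(8\ln k+5)Y,$$
and the rest of the analysis is unchanged.
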